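# A nonautonomous Łojasiewicz theorem and a convergent SSDP algorithm for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

## Abstract

When the penalty parameter of a sequential semidefinite programming (SSDP) method tends to infinity, the merit function keeps changing, and Łojasiewicz's theorem on gradient trajectories no longer applies. We extend that theorem to time-dependent functions. If $F(t,x)$ is locally Lipschitz and definable in an o-minimal structure, for example semialgebraic, then the solutions of $\dot x\in-\partial_xF(t,x)$ that stay in a given ball have uniformly bounded length. No convexity, monotonicity in $t$ or decay condition is needed.

A discrete version shows that every bounded run of an SSDP algorithm has finite length, without feasibility, a constraint qualification or a bound on the penalty parameter $\alpha_k$. Here the data are definable with locally Lipschitz derivatives, and the model matrices are bounded and uniformly positive definite. The parameter follows a definable schedule; for instance, it may increase at every iteration by any amount between two positive constants. Monotonicity of the schedule is not enough. On a polynomial problem in three variables, the algorithm converges with $\alpha_k=(k+k_0)^{1/10}$ but fails to converge, from an open set of starting points, when these numbers are rounded down.

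**Keywords:** Nonlinear semidefinite programming; Sequential semidefinite programming; Penalty function; Łojasiewicz theorem; Nonautonomous gradient system; Global convergence

## 1 Introduction

We study the nonlinear semidefinite program (NLSDP)

$$
\min\ f(x)\quad\text{s.t.}\quad \mathcal A(x)\preceq0, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$, $\mathcal A:\mathbb R^n\to\mathbb S^m$, and $\mathbb S^m$ is the space of symmetric matrices of order $m$. Infeasibility is measured by $P(x)=\lambda_1(\mathcal A(x))_+$, the positive part of the largest eigenvalue.

SSDP methods solve (1.1) through convex subproblems in which $\mathcal A$ is linearized [1–5]. Li and Zhang [1] gave such a method whose subproblems are always consistent, so that no restoration phase is needed. Their merit function is $f+\alpha_kP$, and $\alpha_k$ is raised by at least a fixed amount whenever a descent test fails. Their analysis leaves two questions.

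(1) *Do the iterates converge?* The global theorem of [1], like those of [4, 5], describes accumulation points. The superlinear theorem of [1] takes convergence of the sequence as an assumption.

(2) *What happens when $\alpha_k\to\infty$?* This must be expected for infeasible or degenerate problems. In [1] a constraint qualification is assumed on the whole feasible set, and after one lemma on accumulation points the parameter is taken to be bounded.

Convergence of the whole sequence can be deduced from second-order regularity at an accumulation point; see [6] for a recent result on NLSDP. Without such regularity, the standard tool is the theorem of Łojasiewicz [7] and Kurdyka [8]: bounded gradient trajectories of an analytic or definable function have finite length. It has uniform [9], nonsmooth [10] and discrete [11] versions. Bolte and Pauwels [12] applied it to penalty SQP methods, under a qualification condition that makes the penalty parameter eventually constant.

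When the parameter keeps growing, the continuous model of the method is

$$
\dot x\in-\partial P(x)-\alpha(t)^{-1}\nabla f(x). \tag{1.2}
$$

The known extensions of Łojasiewicz's theorem to perturbed systems [13, 14] treat the last term as a rapidly decaying error. For $\alpha(t)=t^\gamma$ they require $\gamma>1$. In that range the objective has only a finite total effect on the trajectory, so it is in general not minimized. The useful range $0<\gamma\le1$ has been studied under convexity [15]. The closest nonconvex result that we know is due to Daniilidis and Drusvyatskiy [16], who proved finite length for bounded trajectories of definable sweeping processes. Those processes are rate independent, whereas (1.2) is not.

In this paper we prove the following results.

- For every definable, locally Lipschitz $F$, bounded solutions of $\dot x\in-\partial_xF(t,x)$ have finite length. Within a given ball, the bound is uniform over solutions and over definable families of functions (Theorem 4.2). The value $F(t,x(t))$ need not be monotone, and $F(t,\cdot)$ need not have a limit. To our knowledge this is new even for polynomial $F$. Theorem 4.3 is a version for sequences.
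- Under Assumptions A1–A3 below, which include definability of the data and of the penalty schedule, every bounded run of an SSDP algorithm converges (Theorem 5.1). If $\alpha_k\to\infty$ and $\sum1/\alpha_k=\infty$, the limit is an infeasible stationary point or an approximate KKT point (Theorem 5.2).
- Raising $\alpha_k$ by one only from time to time can destroy convergence, even for polynomial data (Theorem 6.1).

We borrow from [8, 9, 16] the idea of comparing a trajectory with a *talweg*, a definable selection of one extremal point on each level set. In our setting the level sets $\{F(t,\cdot)=r\}$ depend on two parameters. We select three weighted points on each of them, using an optimal strategy of a zero-sum game. This produces a differential form on the $(t,r)$-plane whose integral controls the length, and Green's formula bounds that integral.

Section 2 collects definitions and known facts, and Section 3 states the algorithm. The nonautonomous theorem is proved in Section 4 and applied in Section 5. Section 6 contains the counterexample, and Section 7 concludes.

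## 2 Preliminaries

We write $E$ for an identity matrix, $\langle A,B\rangle=\operatorname{Tr}(AB)$, and $D\mathcal A(x)^*$ for the adjoint of the derivative $D\mathcal A(x)$. Note that

$$
\langle Z,B\rangle\le\lambda_1(B)_+\qquad\text{if }Z\succeq0,\ \operatorname{Tr}Z\le1. \tag{2.1}
$$

**Definition 2.1** Let $x^*\in\mathbb R^n$.

(i) $x^*$ is an *infeasible stationary point* [1] if $P(x^*)>0$ and $\lambda_1(\mathcal A(x^*)+D\mathcal A(x^*)d)_+\ge P(x^*)$ for all $d$.

(ii) A feasible $x^*$ is a *KKT point* if $\nabla f(x^*)+D\mathcal A(x^*)^*\Lambda=0$ and $\langle\Lambda,\mathcal A(x^*)\rangle=0$ for some $\Lambda\succeq0$.

(iii) A feasible $x^*$ is a *trace-approximate KKT (TAKKT) point* [17] if there are $x^k\to x^*$ and $\Lambda_k\succeq0$ with
$$
\nabla f(x^k)+D\mathcal A(x^k)^*\Lambda_k\to0,\qquad\langle\Lambda_k,\mathcal A(x^k)\rangle\to0.
$$

(iv) *MFCQ* holds at a feasible $x^*$ if $\mathcal A(x^*)+D\mathcal A(x^*)d\prec0$ for some $d$.

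Throughout, *definable* refers to one fixed o-minimal structure on the real field. The semialgebraic sets form such a structure. A larger one contains the exponential, all real powers, and the restrictions of real-analytic functions on $\mathbb R^n$ to closed balls. A *definable family* is the family of fibres of one definable set or map. We use the following facts [18].

- **Choice.** A definable family of nonempty sets has a definable selection.
- **Uniform finiteness.** The sets of a definable family have a bounded number of connected components.
- **Monotonicity.** A definable function of one variable is $C^1$ and monotone on each of finitely many intervals that cover its domain up to a finite set.
- **Cell decomposition.** Given finitely many definable maps on a set $\Omega\subset\mathbb R^2$, we can partition $\Omega$ into finitely many definable cells on which the maps are $C^2$. A cell is a point, a vertical open interval, the graph of a $C^2$ function on an open interval, or an open band between two such graphs (possibly $\pm\infty$). For a definable family, the cells can be chosen in finitely many definable families.

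**Lemma 2.1** *Let $\Phi$ range over a definable family of $C^1$ maps from open subsets of $\mathbb R^l$ into $[-R,R]^l$. Then the integrals $\int|\det D\Phi|$ are uniformly bounded. In particular, a definable family of $C^1$ curves in a bounded set has uniformly bounded lengths.*

*Proof* A point with $\det D\Phi\ne0$ is isolated in its fibre. By uniform finiteness, each fibre contains at most $N$ such points, with $N$ independent of $\Phi$. The area formula gives $\int|\det D\Phi|\le N(2R)^l$. For curves, apply this with $l=1$ to each coordinate. □

We denote the Clarke subdifferential by $\partial$, and the subdifferential of $F(t,\cdot)$ by $\partial_xF(t,\cdot)$. For a locally Lipschitz function, $\partial$ is nonempty-valued and locally bounded, and has a closed graph. This graph is definable if the function is.

**Lemma 2.2** *Let $I$ be an open interval, and let $F:I\times\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R$ be definable and locally Lipschitz.*

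(i) ([19, Theorem 2.3.10]) *For each $g\in\partial_xF(t,x)$ there is $p\in\mathbb R$ with $(p,g)\in\partial F(t,x)$.*

(ii) ([20, Theorem 5.8]) *If $\zeta$ is an absolutely continuous curve in $I\times\mathbb R^n$, then almost everywhere $(F\circ\zeta)'=\langle\xi,\zeta'\rangle$ for all $\xi\in\partial F(\zeta)$.*

(iii) ([10]) *For each ball $K$ there are $\rho>0$ and an increasing continuous definable function $\psi$ on $[0,\rho)$, of class $C^1$ on $(0,\rho)$, such that*
$$
\psi'(h(x))\operatorname{dist}(0,\partial h(x))\ge1\qquad\text{whenever }x\in K,\ 0<h(x)<\rho.
$$

## 3 The algorithm

Put $\varepsilon_k=1/\alpha_k$. The scaled merit function and its convex model at $x^k$ are

$$
\theta_k(x)=P(x)+\varepsilon_kf(x),
$$
$$
\ell_k(d)=\lambda_1\big(\mathcal A(x^k)+D\mathcal A(x^k)d\big)_++\varepsilon_k\big(f(x^k)+\nabla f(x^k)^Td\big).
$$

In place of the two subproblems that give the master direction in [1], we use one elastic subproblem of the kind used in [3, 12]:

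$$
\begin{aligned}
\min_{d,z}\quad&\varepsilon_k\nabla f(x^k)^Td+z+\tfrac12d^TH_kd\\
\text{s.t.}\quad&\mathcal A(x^k)+D\mathcal A(x^k)d\preceq zE,\qquad z\ge0.
\end{aligned} \tag{3.1}
$$

**Algorithm 1**

- **Step 0.** Choose $x^0$, $\alpha_0>0$, $\sigma\in(0,1)$, $\beta\in(0,\frac12)$ and $\tilde c\ge0$. Set $k=0$.
- **Step 1.** (Master direction) Choose $H_k\succ0$ and let $(d^k,z_k)$ solve (3.1). Put $\Delta_k=\ell_k(0)-\ell_k(d^k)$.
- **Step 2.** (Correction) Choose any $\tilde d^k$ with $\|\tilde d^k\|\le\tilde c\|d^k\|^2$, possibly zero.
- **Step 3.** (Arc search) Let $s_k$ be the largest $s\in\{1,\sigma,\sigma^2,\dots\}$ such that
$$
\theta_k(x^k+sd^k+s^2\tilde d^k)\le\theta_k(x^k)-\beta s\Delta_k.
$$
Set $x^{k+1}=x^k+s_kd^k+s_k^2\tilde d^k$.
- **Step 4.** (Penalty update) Choose $\alpha_{k+1}\ge\alpha_k$, increase $k$ by one, and go to Step 1.

We make the following assumptions.

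**A1** The maps $f$ and $\mathcal A$ have locally Lipschitz first derivatives, and their restrictions to closed balls are definable.

**A2** There are constants $0<\underline h\le\bar h$ with $\underline hE\preceq H_k\preceq\bar hE$ for all $k$.

**A3** $\alpha_k=\alpha(t_k)$, where $\alpha:[0,\infty)\to(0,\infty)$ is definable and nondecreasing, $t_0=0$, and $\tau\le t_{k+1}-t_k\le1/\tau$ for some $\tau>0$.

Assumption A1 holds for all real-analytic data, and hence for bilinear and polynomial matrix inequalities. In A3 the numbers $t_k$ may depend on the run. Thus A3 covers $\alpha_k=(k+1)^\gamma$ with $\gamma\ge0$, and every rule $\alpha_{k+1}=\alpha_k+\eta_k$ with $\eta_k$ chosen freely between two positive constants.

Problem (3.1) is strictly feasible and has a unique solution, with $z_k=\lambda_1(\mathcal A(x^k)+D\mathcal A(x^k)d^k)_+$. Its KKT conditions give $Z_k\succeq0$ with $\operatorname{Tr}Z_k\le1$ and

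$$
\varepsilon_k\nabla f(x^k)+D\mathcal A(x^k)^*Z_k+H_kd^k=0,\qquad
\langle Z_k,\mathcal A(x^k)+D\mathcal A(x^k)d^k\rangle=z_k. \tag{3.2}
$$

**Lemma 3.1** *Suppose that A1–A2 hold. Then*

$$
\underline h\|d^k\|^2\le\Delta_k,\qquad0\le P(x^k)-\langle Z_k,\mathcal A(x^k)\rangle\le\Delta_k, \tag{3.3}
$$
$$
\ell_k(d)\ge\theta_k(x^k)-\Delta_k-\bar h\|d^k\|\,\|d\|\qquad\text{for all }d. \tag{3.4}
$$

*Proof* By (2.1) and (3.2),
$$
\ell_k(d)\ge\varepsilon_kf(x^k)+\langle Z_k,\mathcal A(x^k)\rangle-d^TH_kd^k,
$$
with equality at $d=d^k$. Hence $\Delta_k=P(x^k)-\langle Z_k,\mathcal A(x^k)\rangle+(d^k)^TH_kd^k$. Together with (2.1), this gives (3.3). Substituting (3.3) in the displayed inequality gives (3.4). □

Define the progress of iteration $k$ by
$$
\delta_k=\big(\theta_k(x^k)-\theta_k(x^{k+1})\big)^{1/2}.
$$
Below, $C$ denotes constants that do not depend on $k$ and may change from line to line.

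**Lemma 3.2** *Suppose that A1–A2 hold. Then Step 3 always terminates. If $\{x^k\}$ is bounded, there are a closed ball $K$ containing the unit ball around every $x^k$, and a constant $L>0$, such that $f$ and all $\theta_k$ are $L$-Lipschitz on $K$ and*

$$
|\theta_k(y)-\ell_k(y-x^k)|\le L\|y-x^k\|^2\qquad(y\in K), \tag{3.5}
$$
$$
\Delta_k\le C\delta_k^2,\qquad\|d^k\|+\|x^{k+1}-x^k\|\le C\delta_k,\qquad\delta_k\le C. \tag{3.6}
$$

*Proof* Consider any bounded set of iterates; for the first claim, a single iterate is enough. Since $\varepsilon_k\le\varepsilon_0$, the directions $d^k$ are bounded by (3.2). Choose $K$ to contain also all points $x^k+sd^k$ and $x^k+sd^k+s^2\tilde d^k$ with $s\in[0,1]$. The Lipschitz bounds and (3.5) follow from A1, because $\lambda_1(\cdot)_+$ is Lipschitz.

By (3.5), (3.3) and the convexity of $\ell_k$,
$$
\theta_k(x^k+sd^k+s^2\tilde d^k)\le\theta_k(x^k)-s\Delta_k+L(1+\tilde c)s^2\Delta_k/\underline h.
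$$
So Step 3 terminates, with $s_k$ bounded away from zero. Now (3.6) follows from (3.3) and
$$
\beta s_k\Delta_k\le\delta_k^2\le L\|x^{k+1}-x^k\|.\qquad\square
$$

**Lemma 3.3** *Suppose that A1–A2 hold, that $P$ has bounded sublevel sets, and that $f+\bar\alpha P$ is bounded below for some $\bar\alpha<\alpha_0$. Then $\{x^k\}$ is bounded.*

*Proof* Let $f+\bar\alpha P\ge c$, and put
$$
\vartheta_k=\frac{\alpha_k\theta_k-c}{\alpha_k-\bar\alpha}=P+\frac{f+\bar\alpha P-c}{\alpha_k-\bar\alpha}.
$$
Then $P\le\vartheta_{k+1}\le\vartheta_k$ and $\vartheta_k(x^{k+1})\le\vartheta_k(x^k)$. Hence $P(x^k)\le\vartheta_0(x^0)$. □

## 4 A nonautonomous Łojasiewicz theorem

This section does not depend on Section 3. We begin with the game that replaces the talweg. In the application, $p$ is the time derivative of $F$ at a point of a level set, and $s$ bounds the norm of the spatial gradient there.

**Lemma 4.1** *Let $S\subset\mathbb R\times(0,\infty)$ be nonempty and compact, and let $a>0$. There are $(p_j,s_j)\in S$ and $\mu_j\ge0$, $j=1,2,3$, such that $\sum_j\mu_js_j\le1$ and*

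$$
\sum_{j=1}^3\mu_j\,(p_j-p+aq^2)\ge aq\qquad\text{for all }(p,s)\in S\text{ and }q\ge s. \tag{4.1}
$$

*Proof* Consider the convex subsets of $\mathbb R^2$
$$
\mathcal B=\operatorname{conv}\big(\{0\}\cup\{(p/s,\,1/s):(p,s)\in S\}\big),
$$
$$
\mathcal D=\operatorname{conv}\{(1/q,\ aq-p/q):(p,s)\in S,\ q\ge s\}.
$$
The set $\mathcal B$ is compact.

Let $y=\sum_i\nu_i(1/q_i,\ aq_i-p_i/q_i)$ be a convex combination of generators of $\mathcal D$. With the same weights, put $b=\sum_i\nu_i(p_i/q_i,\,1/q_i)$. Then $b\in\mathcal B$, because $q_i\ge s_i$ and $0\in\mathcal B$. In the inner product the terms containing the $p_i$ cancel, and the Cauchy–Schwarz inequality gives
$$
\langle b,y\rangle=a\Big(\sum_i\frac{\nu_i}{q_i}\Big)\Big(\sum_i\nu_iq_i\Big)\ge a.
$$

Thus $\inf_{y\in\mathcal D}\max_{b\in\mathcal B}\langle b,y\rangle\ge a$. The minimax theorem holds for a bilinear form on two convex sets, one of which is compact [21]. It yields a single $b\in\mathcal B$ with $\langle b,y\rangle\ge a$ for all $y\in\mathcal D$. By Carathéodory's theorem, $b=\sum_{j=1}^3\mu_j(p_j,1)$ with $\mu_j\ge0$ and $\sum_j\mu_js_j\le1$. Taking $y=(1/q,\ aq-p/q)$ and multiplying by $q$ gives (4.1). □

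Next we bound the integral of a definable form $\langle W,dX\rangle$ along an arbitrary graph, however much that graph oscillates.

**Lemma 4.2** *Let $\varphi_0<\varphi_1$ be real-valued definable $C^2$ functions on an open interval $I_0$, and let $B$ be the open band between their graphs. Let $W,X:B\to\mathbb R^N$ be bounded, definable and $C^2$. Put*
$$
b_0=\langle W,\partial_tX\rangle,\qquad b_1=\langle W,\partial_rX\rangle.
$$
*For an absolutely continuous function $r$ on a compact interval $J$, put*
$$
T=\{t\in J:(t,r(t))\in B\},\qquad\omega[r](t)=b_0(t,r(t))+b_1(t,r(t))\,\dot r(t).
$$
*There is a constant $C$, independent of $r$ and $J$, such that $\int_T\omega[r]\,dt\le C$ whenever $\omega[r]$ has an integrable lower bound on $T$. The constant is uniform over a definable family of such data with a common bound on $W$ and $X$.*

*Proof* For $0<\kappa<1$ let $\varphi_\kappa=(1-\kappa)\varphi_0+\kappa\varphi_1$. On $B$ define
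$$
\Psi(t,r)=\int_{\varphi_{1/2}(t)}^rb_1(t,u)\,du,\qquad
\Gamma=\partial_tb_1-\partial_rb_0=\sum_{i=1}^N\det D(W_i,X_i).
$$
Apply Lemma 2.1 to the curves $X(t,\cdot)$, to the curves $t\mapsto X(t,\varphi_\kappa(t))$, and to the planar maps $(W_i,X_i)$. This gives a constant $C_1$ with

$$
\sup_B|\Psi|\le C_1,\qquad\sup_\kappa\int_{I_0}|\omega[\varphi_\kappa]|\,dt\le C_1,\qquad\iint_B|\Gamma|\le C_1. \tag{4.2}
$$

The function $\Psi$ is $C^1$, with $\partial_r\Psi=b_1$ and
$$
\partial_t\Psi(t,r)=b_0(t,r)-\omega[\varphi_{1/2}](t)+\int_{\varphi_{1/2}(t)}^r\Gamma(t,u)\,du.
$$
Let $\rho$ be absolutely continuous on a compact interval $J'\subset I_0$, with graph in $B$. Then, almost everywhere,
$$
\omega[\rho](t)=\frac d{dt}\Psi(t,\rho(t))+\omega[\varphi_{1/2}](t)-\int_{\varphi_{1/2}(t)}^{\rho(t)}\Gamma(t,u)\,du.
$$
By (4.2), $\int_{J'}\omega[\rho]\,dt\le4C_1$.

Now take $J'\subset J\cap I_0$ and $\kappa<\frac12$, and apply this bound to
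$$
\rho=\min\{\max\{r,\varphi_\kappa\},\varphi_{1-\kappa}\}.
$$
On $T'=\{t\in J':\varphi_\kappa<r<\varphi_{1-\kappa}\}$ we have $\rho=r$. Elsewhere in $J'$, $\rho$ equals $\varphi_\kappa$ or $\varphi_{1-\kappa}$. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence (4.2) gives $\int_{T'}\omega[r]\,dt\le6C_1$.

Let $\kappa\downarrow0$ and let $J'$ exhaust $J\cap I_0$. Then $T'$ increases to $T$. Since $\omega[r]$ has an integrable lower bound, monotone convergence gives $\int_T\omega[r]\,dt\le6C_1$. By Lemma 2.1, $C_1$ is uniform in definable families. □

The main estimate concerns only the values $r(t)$. The points at which they are attained need not form a curve.

**Theorem 4.1** *Let $I$ be an open interval, $K\subset\mathbb R^n$ a closed ball, and $a>0$. Let $F:I\times\mathbb R^n\to\mathbb R$ be definable and locally Lipschitz, and let $v:I\to[0,\infty)$ be definable and integrable. There is a constant $C$ with the following property.*

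*Let $r$ be absolutely continuous and $q\ge0$ measurable on a compact interval $J\subset I$. Suppose that for almost every $t\in J$ there are $x\in K$ and $(p,g)\in\partial F(t,x)$ with*

$$
F(t,x)=r(t),\qquad\|g\|\le q(t),\qquad\dot r(t)\le p-aq(t)^2+v(t)^2. \tag{4.3}
$$

*Then $\int_Jq\,dt\le C$. For fixed $I,K,a,v$, one constant serves all $F$ in a definable family.*

*Proof* Adding $1/(1+t^2)$ to $v$ preserves the hypotheses, so we assume $v>0$. The proof has three steps.

*Step A: selection.* Let $\Omega=\{(t,F(t,x)):t\in I,\ x\in K\}$. For $(t,r)\in\Omega$, the set
$$
S(t,r)=\big\{(p,\max\{\|g\|,v(t)\}):\ x\in K,\ F(t,x)=r,\ (p,g)\in\partial F(t,x)\big\}
$$
is nonempty and compact. The conclusion of Lemma 4.1 is a definable condition. By definable choice, there are definable maps $x_j,p_j,g_j,\mu_j$ on $\Omega$, $j=1,2,3$, such that (4.1) holds for $S(t,r)$ and

$$
x_j\in K,\qquad F(t,x_j)=r,\qquad(p_j,g_j)\in\partial F(t,x_j), \tag{4.4}
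$$
$$
\mu_j\ge0,\qquad\sum_j\mu_j\|g_j\|\le1,\qquad\sum_j\mu_j\le1/v(t). \tag{4.5}
$$

These maps do not depend on the functions $r(\cdot)$ and $q(\cdot)$.

*Step B: a pointwise bound.* Given $r$ and $q$ as in the theorem, put
$$
\omega(t)=\sum_j\mu_j\big(p_j-\dot r(t)\big),
$$
with $\mu_j$ and $p_j$ evaluated at $(t,r(t))$. Let $Q=\max\{q,v\}$. By (4.3), $\dot r\le p-aQ^2+(1+a)v^2$. Also $Q\ge\max\{\|g\|,v\}$, so (4.1) applies with $Q$ in place of $q$. Using (4.5), we obtain almost everywhere

$$
\omega\ge\sum_j\mu_j(p_j-p+aQ^2)-(1+a)v^2\sum_j\mu_j\ge aq-(1+a)v. \tag{4.6}
$$

In particular $\omega$ has an integrable lower bound, and it remains to bound $\int_J\omega\,dt$ from above.

*Step C: integration.* Put
$$
X=(x_1,x_2,x_3),\qquad W=-(\mu_1g_1,\mu_2g_2,\mu_3g_3).
$$
Both maps are bounded, by (4.4) and (4.5). Partition $\Omega$ into cells on which all the selected maps are $C^2$.

Along a $C^1$ curve $(t(s),\rho(s))$ in a cell we have $F(t,x_j(t,\rho))=\rho$. Lemma 2.2(ii) gives $\rho'=p_jt'+\langle g_j,x_j'\rangle$ almost everywhere, and hence everywhere by continuity. Therefore

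$$
\sum_j\mu_j(p_jt'-\rho')=\Big\langle W,\frac d{ds}X(t,\rho)\Big\rangle. \tag{4.7}
$$

We split $J$ according to the cell that contains $(t,r(t))$.

- Points and vertical intervals account for finitely many times.
- If the cell is the graph of $\varphi$, then $\dot r=\dot\varphi$ at almost all of the corresponding times. By (4.7) and $\|W\|\le1$, their contribution is at most the length of $t\mapsto X(t,\varphi(t))$. This length is finite by Lemma 2.1.
- If the cell is a band, its boundary functions are real-valued, because each $F(t,K)$ is compact. Applying (4.7) to horizontal and vertical segments gives $\langle W,\partial_tX\rangle=\sum_j\mu_jp_j$ and $\langle W,\partial_rX\rangle=-\sum_j\mu_j$. So $\omega=\omega[r]$ at the corresponding times, and Lemma 4.2 bounds their contribution.

Summing over the cells and using (4.6) proves the estimate.

For a definable family, make the selection and the cell decomposition with parameters. The number of cells is then bounded, and the constants of Lemmas 2.1 and 4.2 are uniform. □

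**Theorem 4.2** *Let $I$ be an open interval, $K$ a closed ball, and $F:I\times\mathbb R^n\to\mathbb R$ definable and locally Lipschitz. There is a constant $C$ such that every locally absolutely continuous curve $x:J\to K$, on any interval $J\subset I$, with*
$$
\dot x(t)\in-\partial_xF(t,x(t))\qquad\text{for almost every }t,
$$
*has length at most $C$. In particular, $x(t)$ converges as $t\to\sup J$. One constant serves all $F$ in a definable family.*

*Proof* Put $r(t)=F(t,x(t))$, $g=-\dot x(t)$ and $q=\|g\|$. Choose $p$ by Lemma 2.2(i). Lemma 2.2(ii) gives $\dot r=p-q^2$ almost everywhere. Apply Theorem 4.1 on compact subintervals, with $a=1$ and $v=0$. □

*Remark 4.1* The uniformity has two immediate consequences.

(i) If $F$ is a polynomial of degree at most $D$ in $(t,x)$, an arc of a trajectory inside a ball of radius $R$ has length at most $C(n,D)R$. Indeed, rescaling the ball to the unit ball replaces $F$ by $R^{-2}F(t,x_0+Rx)$, which belongs to the same family. For time-independent polynomials this is known, with an explicit constant [9].

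(ii) The solutions of $\eta\dot x\in-\partial_xF(t,x)$ that stay in $K$ have total variation bounded independently of $\eta>0$, since $\{F/\eta\}$ is a definable family. Helly's theorem then gives subsequential limits of bounded variation as $\eta\to0$. This singular limit was studied in [22] for energies with isolated critical points. For definable energies, compactness needs no such condition.

We now pass to sequences. One should think of $r_k$ as the current merit value, of $\delta_k^2$ as its decrease with the parameter frozen, and of $y^k$ as a nearly stationary point close to the iterate.

**Theorem 4.3** *Let $F$, $K$ and $v$ be as in Theorem 4.1, with $I=(T,\infty)$. Let $t_k\in I$ satisfy $\tau\le t_{k+1}-t_k\le1/\tau$ for some $\tau>0$, and put $v_k=v(t_k)$. Let $y^k\in K$, $r_k\in\mathbb R$, and let $\delta_k\ge0$ be bounded. Suppose that for some $M\ge1$ and all $k$:*

(a) *$|F(t_k,y^k)-r_k|\le M\delta_k^2$;*

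(b) *$\operatorname{dist}(0,\partial_xF(t,y^k))\le M\delta_k+v_k$ for all $t\in[t_k,t_{k+1}]$;*

(c) *$r_{k+1}=r_k-\delta_k^2+F(t_{k+1},y^k)-F(t_k,y^k)+e_k$, where $|e_k|\le v_k\delta_k$.*

*Then $\sum_k\delta_k<\infty$.*

*Proof* Being definable, nonnegative and integrable, $v$ is eventually nonincreasing. After increasing $T$ and dropping finitely many indices, we may assume that $v$ is bounded and nonincreasing and that all $t_k>T+1/\tau$. Then $v_k\le v(t-1/\tau)$ for $t\in[t_k,t_{k+1}]$. On this interval define
$$
r(t)=r_k+F(t,y^k)-F(t_k,y^k)+\frac{t-t_k}{t_{k+1}-t_k}\,(e_k-\delta_k^2).
$$
By (c), the pieces join to form a locally Lipschitz function. By (a) and (c),
$$
|r(t)-F(t,y^k)|\le(M+1)(\delta_k+v_k)^2.
$$

To attain the level $r(t)$ exactly, we add one variable and put
$$
\widetilde F(t,x,u)=F(t,x)+u|u|.
$$
There is $u(t)$ with $\widetilde F(t,y^k,u(t))=r(t)$ and $|u(t)|\le\sqrt{M+1}\,(\delta_k+v_k)$. All points $(y^k,u(t))$ lie in one ball of $\mathbb R^{n+1}$.

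By (b) and Lemma 2.2(i), choose $(p,g)\in\partial F(t,y^k)$ with $\|g\|\le M(\delta_k+v_k)$. Then $(p,g,2|u(t)|)\in\partial\widetilde F(t,y^k,u(t))$. The norm of its spatial part is at most
$$
q(t):=M_1(\delta_k+v_k),\qquad M_1=M+2\sqrt{M+1}.
$$

By Lemma 2.2(ii), $\frac d{dt}F(t,y^k)=p$ for almost every $t$. Moreover,
$$
e_k-\delta_k^2\le\tfrac12v_k^2-\tfrac12\delta_k^2\le-\tfrac14(\delta_k+v_k)^2+v_k^2.
$$
Hence, almost everywhere,
$$
\dot r(t)\le p-\frac{\tau}{4M_1^2}\,q(t)^2+\frac1\tau\,v(t-1/\tau)^2.
$$
Theorem 4.1, applied to $\widetilde F$ on $(T+1/\tau,\infty)$, gives $\int q\,dt<\infty$. Since $t_{k+1}-t_k\ge\tau$, the claim follows. □

**Corollary 4.1** *Let $F:(0,\infty)\times\mathbb R^n\to\mathbb R$ be definable, locally Lipschitz, and $C^1$ in $x$. Suppose that $\nabla_xF(t,\cdot)$ is $L$-Lipschitz on a closed ball $K$ for every $t$, where $L<2$. Then every sequence in $K$ satisfying*
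$$
x^{k+1}=x^k-\nabla_xF(k,x^k),\qquad k\ge1,
$$
*has finite length.*

*Proof* Write $G=\nabla_xF$. The definable function $t\mapsto\sup_K\|G(t,\cdot)\|$ is at most $(1+L)\operatorname{diam}K$ at the integers. By monotonicity it is bounded for large $t$. For such $t$, put
$$
v(t)=\sup\{\|G(s,x)-G(t,x)\|:x\in K,\ t\le s\le t+1\}.
$$
Choose definably $s(t)\in[t,t+1]$ and $\xi(t)\in K$ that attain at least half of this supremum, and let $\gamma(t)=G(t,\xi(t))$. For large $t$,
$$
\tfrac12v(t)\le L\|\xi(s(t))-\xi(t)\|+\|\gamma(s(t))-\gamma(t)\|\le\int_t^{t+1}\big(L\|\dot\xi\|+\|\dot\gamma\|\big).
$$
The bounded definable curves $\xi$ and $\gamma$ have finite length, so $v$ is integrable near infinity.

Take $t_k=k$, $y^k=x^{k+1}$, $r_k=F(k,x^k)$ and $\delta_k^2=F(k,x^k)-F(k,x^{k+1})$. Then
$$
(1-L/2)\|x^{k+1}-x^k\|^2\le\delta_k^2\le(1+L/2)\|x^{k+1}-x^k\|^2.
$$
In Theorem 4.3, (a) is immediate, and (c) holds with $e_k=0$. Condition (b) follows from $\|G(t,y^k)\|\le(1+L)\|x^{k+1}-x^k\|+v(k)$. □

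A definable step size can be absorbed in $F$. Thus, for definable data and bounded runs, Corollary 4.1 applies to gradient descent with a polynomially vanishing regularization term and to the variable smoothing method of [23].

## 5 Global convergence

We return to Algorithm 1. A short step does not imply a small subgradient of $\theta_k$ at the iterate. It does imply one at a nearby point, a principle that we take from Drusvyatskiy, Ioffe and Lewis [24]. Let $K$ and $L$ be as in Lemma 3.2.

**Lemma 5.1** *Suppose that A1–A2 hold and that $\{x^k\}$ is bounded. There are points $y^k$ in the interior of $K$ with*

$$
\|y^k-x^k\|\le C\delta_k,\qquad|\theta_k(y^k)-\theta_k(x^k)|\le C\delta_k^2,\qquad\operatorname{dist}(0,\partial\theta_k(y^k))\le C\delta_k. \tag{5.1}
$$

*Proof* Let $y^k$ minimize $\theta_k(y)+2L\|y-x^k\|^2$ over $K$, and put $\rho=\|y^k-x^k\|$. Then $2L\rho^2\le\theta_k(x^k)-\theta_k(y^k)\le L\rho$. So $\rho\le\frac12$, and $y^k$ is an interior point. Consequently $4L(x^k-y^k)\in\partial\theta_k(y^k)$.

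By (3.4) and (3.5),
$$
2L\rho^2\le\theta_k(x^k)-\theta_k(y^k)\le\Delta_k+\bar h\|d^k\|\rho+L\rho^2.
$$
With (3.6), this gives $L\rho^2\le C\delta_k^2+C\delta_k\rho$. Hence $\rho\le C\delta_k$, and all three estimates follow. □

**Theorem 5.1** *Suppose that A1–A3 hold and that the sequence $\{x^k\}$ generated by Algorithm 1 is bounded. Then*
$$
\sum_k\delta_k<\infty\qquad\text{and}\qquad\sum_k\|x^{k+1}-x^k\|<\infty.
$$
*In particular, $\{x^k\}$ converges.*

*Proof* Let $\varepsilon(t)=1/\alpha(t)$, which is $C^1$ on some interval $(T,\infty)$. We consider only indices with $t_k>T$. Let $\pi$ be the projection onto $K$, and put
$$
F(t,x)=P(\pi x)+\varepsilon(t)f(\pi x),\qquad w(t)=\varepsilon(t)-\varepsilon(t+1/\tau).
$$
Then $F$ is definable and locally Lipschitz. Since $\varepsilon$ is positive and nonincreasing, the definable function $w$ is nonnegative and integrable. Also $0\le\varepsilon_k-\varepsilon(t)\le w(t_k)$ for $t\in[t_k,t_{k+1}]$.

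We check the conditions of Theorem 4.3 with $r_k=\theta_k(x^k)$ and with $y^k$ from Lemma 5.1. Condition (a) is part of (5.1). Next,
$$
\partial_xF(t,y^k)=\partial\theta_k(y^k)+(\varepsilon(t)-\varepsilon_k)\nabla f(y^k),
$$
so the distance in (b) is at most $C\delta_k+Lw(t_k)$. Finally, $r_{k+1}-r_k+\delta_k^2=(\varepsilon_{k+1}-\varepsilon_k)f(x^{k+1})$. Hence the error in (c) is
$$
e_k=(\varepsilon_{k+1}-\varepsilon_k)\big(f(x^{k+1})-f(y^k)\big),
$$
and $|e_k|\le Cw(t_k)\delta_k$ by (3.6) and (5.1).

Theorem 4.3 therefore applies with $v$ a large multiple of $w$, and gives $\sum\delta_k<\infty$. The second sum is finite by (3.6). □

**Theorem 5.2** *Under the assumptions of Theorem 5.1, suppose also that $\alpha_k\to\infty$ and $\sum_k1/\alpha_k=\infty$. Then the limit $x^*$ is an infeasible stationary point or a TAKKT point of (1.1). If $x^*$ is feasible and satisfies MFCQ, it is a KKT point.*

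*Proof* *Case A: $P(x^*)>0$.* Let $Z_*$ be an accumulation point of $\{Z_k\}$. Since $\varepsilon_k$, $d^k$ and $\Delta_k$ tend to zero, (3.2) and (3.3) give
$$
D\mathcal A(x^*)^*Z_*=0,\qquad\langle Z_*,\mathcal A(x^*)\rangle=P(x^*).
$$
By (2.1), $\lambda_1(\mathcal A(x^*)+D\mathcal A(x^*)d)_+\ge P(x^*)$ for every $d$.

*Case B: $P(x^*)=0$.* Since $\sum\delta_k<\infty$ and $\sum1/\alpha_k=\infty$, we have $\alpha_k\delta_k\to0$ along a subsequence. All limits below are taken along it. Put $\Lambda_k=\alpha_kZ_k$. By (3.2), (3.3) and (3.6),
$$
\nabla f(x^k)+D\mathcal A(x^k)^*\Lambda_k\to0,\qquad\alpha_kP(x^k)-\langle\Lambda_k,\mathcal A(x^k)\rangle\to0.
$$

It remains to show that $\alpha_kP(x^k)\to0$. By (5.1), $y^k\to x^*$ and $\operatorname{dist}(0,\partial P(y^k))\le C\delta_k+L\varepsilon_k\le C/\alpha_k$. Apply Lemma 2.2(iii) to $P\circ\pi$. For large $k$ with $P(y^k)>0$, it gives
$$
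\alpha_kP(y^k)\le C\,P(y^k)\,\psi'(P(y^k)).
$$
The definable function $s\psi'(s)$ has a limit as $s\downarrow0$, and this limit is zero because $\psi'$ is integrable near zero. Hence $\alpha_kP(y^k)\to0$. By (5.1),
$$
\alpha_kP(x^k)=\alpha_kP(y^k)+f(y^k)-f(x^k)+\alpha_k\big(\theta_k(x^k)-\theta_k(y^k)\big)\to0.
$$
So $x^*$ is a TAKKT point.

Under MFCQ there are $d$ and $c>0$ with $\mathcal A(x^k)+D\mathcal A(x^k)d\preceq-cE$ for large $k$. Then
$$
c\operatorname{Tr}\Lambda_k\le-\langle\Lambda_k,\mathcal A(x^k)\rangle-d^TD\mathcal A(x^k)^*\Lambda_k,
$$
and the right-hand side is bounded. Thus $\{\Lambda_k\}$ is bounded, and any accumulation point is a KKT multiplier. □

*Remark 5.1* The usual descent argument gives only $\sum\delta_k^2<\infty$. To deduce $\liminf\alpha_k\delta_k=0$ from this, one needs $\sum\alpha_k^{-2}=\infty$, which excludes linear growth of $\alpha_k$. Theorem 5.2 includes that case.

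## 6 A counterexample

We now show that A3 cannot be replaced by monotonicity of $\{\alpha_k\}$, even with increments of at most one. For $x\in\mathbb R^3$ let

$$
R(x)=\big(x_1^4x_3-x_1^2(x_2-x_1)+(x_2-x_1)^2\big)^2+\tfrac1{256}x_1^4(x_2-x_1)^2
$$

and $g(x)=\frac12x_1^2+R(x)$. Consider

$$
\min\ -x_1\quad\text{s.t.}\quad\begin{pmatrix}g(x)&0\\0&x_3^2-25\end{pmatrix}\preceq0. \tag{6.1}
$$

The feasible set is the segment $\{(0,0,x_3):|x_3|\le5\}$, and all its points are optimal.

**Theorem 6.1** *Apply Algorithm 1 to (6.1) with $H_k=E$ and $\tilde d^k=0$. Let $j_0$ be a sufficiently large integer, and put $k_0=j_0^{10}$.*

(i) *With $\alpha_k=(k+k_0)^{1/10}$, the iterates converge from every starting point.*

(ii) *With $\alpha_k=\lfloor(k+k_0)^{1/10}\rfloor$, there is a nonempty open set of starting points from which the iterates are bounded and do not converge.*

(iii) *The conclusion of (ii) also holds for the adaptive rule with $\alpha_0=j_0$ that sets $\alpha_{k+1}=\alpha_k+1$ if $\|d^k\|\le\alpha_k^{-9}$, and $\alpha_{k+1}=\alpha_k$ otherwise.*

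*Proof* A bound on $P$ bounds $x_1$ and $x_3$, and then bounds $x_2$ through the first square in $R$. Also $f+P\ge-\frac12$. So (i) follows from Lemma 3.3 and Theorem 5.1.

For (ii) and (iii), call the iterations with $\alpha_k=j$ *stage $j$*, and write $\varepsilon=1/j$. All estimates below are uniform as $j\to\infty$. Where $|x_3|\le5$, the merit function of stage $j$ equals, up to a constant,
$$
V_j(x)=\tfrac12(x_1-\varepsilon)^2+R(x).
$$
For $x_1>0$ put $u=(x_2-x_1)/x_1^2$. Then
$$
R=x_1^8\,G(u,x_3),\qquad G(u,x_3)=(x_3-u+u^2)^2+u^2/256.
$$
Writing $G_u$ and $G_3$ for the partial derivatives of $G$, we have

$$
\partial_3R=x_1^8G_3,\qquad\partial_2R=x_1^6G_u,\qquad\partial_1R=8x_1^7G-(1+2ux_1)\,\partial_2R. \tag{6.2}
$$

We shall see that each increase of the penalty parameter moves $u$ from about $0$ to about $1$. The iterates then return along the curved valley $x_3\approx u-u^2$.

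*Step A: the algorithm takes gradient steps.* Let
$$
N_j=\{x:|x_1-\varepsilon|\le2\varepsilon^2,\ |x_2-\varepsilon|\le2\varepsilon^2,\ |x_3|\le4\}.
$$
On $N_j$ the quantity $u$ is bounded, so $\nabla R=O(\varepsilon^6)$ by (6.2). Let $x\in N_j$ and $d=-\nabla V_j(x)$. Then $d=O(\varepsilon^2)$, $\nabla g=O(\varepsilon)$ and $g\ge\varepsilon^2/4$.

It follows that, at both $0$ and $d$, the first diagonal entry of the linearized constraint is positive and the second is negative. Near these two points, $\ell_k$ therefore coincides with one affine function with gradient $\nabla V_j(x)$. So $d$ is the direction given by (3.1), and $\Delta_k=\|d\|^2$.

Every monomial of $R$ has degree at least four in $(x_1,x_2)$, so $\nabla^2R=O(\varepsilon^2)$ on the segment from $x$ to $x+d$. Since $\beta<\frac12$,

$$
V_j(x+d)\le V_j(x)-\big(\tfrac12-O(\varepsilon^2)\big)\|d\|^2\le V_j(x)-\beta\|d\|^2. \tag{6.3}
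$$

Hence the unit step is accepted.

*Step B: convergence within a stage.* Let $U_j=\{x:V_j(x)\le\varepsilon^8/200\}$. On $U_j$ we have $x_1=\varepsilon+O(\varepsilon^4)$, and hence $G\le1/128$ for large $j$. Thus

$$
|u|\le\sqrt2,\qquad|x_3-u+u^2|\le0.09. \tag{6.4}
$$

In particular $U_j\subset N_j$. By (6.3), the iterates of stage $j$ cannot leave $U_j$.

Since $G_3=2(x_3-u+u^2)$ and $u/128=G_u-(2u-1)G_3$, (6.2) gives, on $U_j$,
$$
G\le C(G_u^2+G_3^2)\le C\varepsilon^{-16}\|\nabla V_j\|^2.
$$
The last identity in (6.2), together with $G\le\sqrt G$, then gives $|x_1-\varepsilon|\le C\varepsilon^{-1}\|\nabla V_j\|$. Therefore

$$
V_j\le C\varepsilon^{-8}\|\nabla V_j\|^2\qquad\text{on }U_j. \tag{6.5}
$$

By (6.3) and (6.5), each step from a point of $U_j$ multiplies $V_j$ by at most $1-cj^{-8}$, where $c>0$ does not depend on $j$.

*Step C: passing from one stage to the next.* Call $x$ *settled at $j$* if $V_j(x)<j^{-9}$. Such points form a nonempty open set, and they satisfy
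$$
x_1=\varepsilon+o(\varepsilon^2),\qquad x_2=\varepsilon+o(\varepsilon^2),\qquad u=o(1),\qquad x_3=o(1).
$$

Suppose that stage $j$ starts at a point settled at $j-1$. Since $1/(j-1)=\varepsilon+\varepsilon^2+o(\varepsilon^2)$, this point lies in $N_j$. By Step A, the first step has length $(1+o(1))\varepsilon^2$ and leads to a point with
$$
x_1=\varepsilon+O(\varepsilon^6),\qquad x_2=\varepsilon+\varepsilon^2+o(\varepsilon^2),\qquad x_3=o(1).
$$
There $u=1+o(1)$ and $V_j=(1/256+o(1))\varepsilon^8$, so the new point lies in $U_j$.

Under rule (ii), stage $j$ has at least $10j^9$ iterations. By Step B, it ends with $V_j\le e^{-cj}<j^{-9}$.

Under rule (iii), the first step does not trigger an update. A later step does, because $d^k\to0$ if $\alpha_k$ stays fixed. At that step (6.5) gives $V_j\le C\varepsilon^{10}<j^{-9}$, and the step itself does not increase $V_j$.

In both cases, stage $j$ ends at a point settled at $j$. By induction, this holds for all $j\ge j_0$ if $x^0$ is settled at $j_0-1$. In particular, the iterates are bounded.

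*Step D: oscillation.* For steps from points of $U_j$, (6.3) gives $\|d^k\|=O(\varepsilon^4)$. On the convex set $N_j$ we have $\nabla u=O(\varepsilon^{-2})$, so each such step changes $u$ by $O(\varepsilon^2)$.

During stage $j$, the iterates in $U_j$ pass from $u=1+o(1)$ to $u=o(1)$. One of them therefore has $u=\frac12+o(1)$, and by (6.4) its third coordinate is at least $\frac18$. At the end of the stage, the third coordinate is $o(1)$. This happens in every stage, so $\{x^k\}$ does not converge. □

## 7 Concluding remarks

We have extended the finite-length theorem of Łojasiewicz and Kurdyka to locally Lipschitz functions with arbitrary definable dependence on time. Under A1–A3, it follows that bounded runs of an SSDP method without a restoration phase converge, whether or not the problem is feasible or satisfies a constraint qualification. Theorem 6.1 shows that the way in which the penalty parameter grows matters: for polynomial data, adding one at every iteration is safe, whereas adding one after each accurate solve is not.

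We claim no rate of convergence. Algorithm 1 also differs from the algorithm of Li and Zhang, both in its subproblem and in its penalty rule. Whether their algorithm, unchanged, always converges on polynomial data is not decided here.
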